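\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Nd}{\mathcal{N}_{\downarrow}}
\newcommand{\Nup}{\mathcal{N}_{\uparrow}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\imm}{\mathrm{imm}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}

\begin{document}

\title{When Lower and Upper Adjacency Suffice: An Exact Criterion and Optimal Depth for the Weisfeiler--Leman Test on Combinatorial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Combinatorial Complex Weisfeiler--Leman (CCWL) test refines cell colors through four neighborhoods: boundary, co-boundary, lower adjacency, and upper adjacency. Chen et al.\ proved that the last two suffice under coverage conditions. These conditions fail, however, for every graph with a leaf and every triangulated surface with boundary. In this paper, we replace coverage by a condition that is necessary and sufficient. The reduced test retains the full distinguishing power on a complex and its disjoint multiples if and only if the complex contains no \emph{blind walk}, an obstruction that can be detected in polynomial time. We then show that graphs, hypergraphs without singleton hyperedges, simplicial complexes, and regular cell complexes need no coverage assumption at all. On these domains, any distinction made by the full test in $t\ge2$ rounds is made by the reduced test in $2t-1$ rounds. This bound is attained for every $t\ge 2$ by labeled two-dimensional simplicial complexes. We also determine which initial degree information the reduced test needs, and which of the sixteen sets of neighborhoods are sufficient on regular cell complexes.
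\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{opological} neural networks pass messages between the cells of a hypergraph, a simplicial complex, or a cell complex. As for graph networks~\cite{xu}, their distinguishing power is measured by Weisfeiler--Leman (WL) color refinement~\cite{mpsn,cwn}. Combinatorial complexes~\cite{hajij} place these domains in one setting, in which a cell has four natural neighborhoods. Each neighborhood costs time and memory, so one would like to know which of them can be omitted.

Chen, Shao, Ge, Chen, and Yu~\cite{ccwl} studied this question for the CCWL test. Their main theorem says that lower and upper adjacency, together with the colors of the bridging cells, are as powerful as all four neighborhoods. It has two hypotheses. The initial colors must record boundary and co-boundary sizes. In addition, the complex must satisfy \emph{coverage}: every boundary or co-boundary cell of a cell $\sigma$ is shared with another cell of the same rank as $\sigma$. The theorem motivates their Combinatorial Complex Isomorphism Network (CCIN), and they leave the relaxation of coverage to future work.

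Coverage excludes many ordinary inputs. One vertex of degree one violates it, and so does one edge that lies in exactly one ring. In these cases a cell receives no message from part of its boundary, so the round-by-round simulation of~\cite{ccwl} is unavailable. Our starting point is that the unheard boundary cell can stand in for the cell above it: it sees the whole boundary of that cell and reports it to the other boundary cells. We determine exactly when this substitute is enough and how many rounds it costs. Our contributions are as follows.

\begin{itemize}
\item \textbf{Exact criterion.} For arbitrary labeled complexes, considered up to disjoint multiples, the reduced test matches the full test if and only if there is no blind walk (Theorem~\ref{thm:exact}). The condition is needed for only one of the two complexes being compared.

\item \textbf{Standard domains at optimal depth.} On a class containing all regular cell complexes and all hypergraphs without singleton hyperedges, $2t-1$ reduced rounds replace $t\ge2$ full rounds (Theorem~\ref{thm:upper}), and $2t-2$ rounds do not (Theorem~\ref{thm:lower}).

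\item \textbf{Minimal assumptions.} On this class, co-boundary sizes can be removed from the initialization, whereas boundary sizes cannot, even under coverage. Exactly three sets of neighborhoods are minimally sufficient (Section~\ref{sec:minimal}).
\end{itemize}

\section{Related Work}

In this section, we compare our results with earlier neighborhood reductions and identify the tools that we borrow.

\subsection{Neighborhood Reductions for Higher-Order Structures}

Bodnar et al.\ showed that boundary and upper adjacency suffice on simplicial complexes~\cite{mpsn} and regular cell complexes~\cite{cwn}. Choi, Kim, and Yun~\cite{choi} extended this reduction to suitable graded posets. Boundary and co-boundary also suffice~\cite{vialle,wang}. Baris~\cite{baris} proved that refinement on the Hasse graph simulates $t$ full rounds in $2t$ rounds, and that this is sharp. All of these rules keep the boundary channel. The closest result to ours is that of~\cite{ccwl}, which removes that channel under coverage. Table~\ref{tab:overview} summarizes the comparison. Higher-order versions of CCWL~\cite{akbari} address the different question of how to strengthen the full test.

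\begin{table}[htbp]
\centering
\scriptsize
\caption{Reductions of the four-neighborhood test.}
\label{tab:overview}
\begin{tabular}{lll}
\toprule
Channels & Hypothesis & Conclusion\\
\midrule
$\B,\Nup$~\cite{cwn} & regular cell complex & sufficient\\
$\B,\Co$~\cite{baris} & graded poset & $2t$ rounds, sharp\\
$\Nd,\Nup$~\cite{ccwl} & coverage & $t$ rounds\\
$\Nd,\Nup$ (ours) & weak coverage & $2t-1$ rounds ($t\ge2$), sharp\\
$\Nd,\Nup$ (ours) & no blind walk & exact, up to multiples\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tools from Color Refinement}

Recovering bridge colors by dividing out their multiplicities is an argument of~\cite{cwn,ccwl}; it appears below as Lemma~\ref{lem:decode}(i). Dvo\v{r}\'ak~\cite{dvorak} and Dell, Grohe, and Rattan~\cite{dgr} characterized color refinement by homomorphism counts from trees, and B\"oker~\cite{boker} treated hypergraphs. Lemma~\ref{lem:trees} is a variant of this characterization, which we prove for completeness. Our depth lower bound uses a parity twist in the spirit of Cai, F\"urer, and Immerman~\cite{cfi}.

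\section{Preliminaries}

In this section, we fix the model and define the two tests.

\subsection{Combinatorial Complexes}

A combinatorial complex is a family of subsets of a ground set, containing the singletons as cells of rank $0$, with a rank function that is monotone under inclusion~\cite{hajij,ccwl}. CCWL reads only the ranks and the boundary relation between consecutive ranks. We work directly with these data, which also accommodates cell complexes whose cells are not determined by their vertices.

\begin{Definition}[\textbf{Complex}]
A \emph{complex} $X$ is a finite set of cells with a rank function $\rk:X\to\mathbb Z_{\ge0}$, a labeling $\ell$, and a relation $\prec$ such that $\eta\prec\sigma$ implies $\rk(\sigma)=\rk(\eta)+1$. The boundary and co-boundary of $\sigma$ are
\begin{align*}
N^-(\sigma)&=\B(\sigma)=\{\eta:\eta\prec\sigma\},\\
N^+(\sigma)&=\Co(\sigma)=\{\gamma:\sigma\prec\gamma\}.
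\end{align*}
Unless stated otherwise, $\ell(\sigma)$ records $\rk(\sigma)$, $|\B(\sigma)|$, and $|\Co(\sigma)|$, as in~\cite{ccwl}. It may also contain arbitrary features.
\end{Definition}

The \emph{Hasse graph} of $X$ has an edge for each incidence $\eta\prec\sigma$. We write $mX$ for the disjoint union of $m$ copies of $X$.

\begin{Definition}[\textbf{Private and Shared Cells}]
Let $s\in\{+,-\}$. A cell $\delta\in N^s(\sigma)$ is \emph{private} if $N^{-s}(\delta)=\{\sigma\}$, and \emph{shared} otherwise. The pair $(\sigma,s)$ is a \emph{port} of $\sigma$. It is \emph{isolated} if $N^s(\sigma)$ consists of a single private cell $\delta$. In that case $(\delta,-s)$ is also isolated, and we call the incidence between $\sigma$ and $\delta$ isolated.
\end{Definition}

In these terms, the coverage conditions of~\cite{ccwl} say that there are no private cells.

\subsection{Full and Reduced CCWL}

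For a coloring $c$ and a set $S$ of cells, let $c[S]=\ms{c(\sigma):\sigma\in S}$. The lower ($s=-$) and upper ($s=+$) adjacency multisets are
\[
A_c^s(\sigma)=\ms{(c(\tau),c(\delta)):\delta\in N^s(\sigma),\ \tau\in N^{-s}(\delta)\setminus\{\sigma\}}.
\]

\begin{Definition}[\textbf{The Two Tests}]
The \emph{reduced update} of $c$ is
\[
c'(\sigma)=\big(c(\sigma),A_c^-(\sigma),A_c^+(\sigma)\big).
\]
The \emph{full update} also includes $c[\B(\sigma)]$ and $c[\Co(\sigma)]$. Starting from $\ell$, let $a_t$ and $b_t$ be the colorings after $t$ full and $t$ reduced updates, respectively. The stable colorings are $a=(a_t)_{t\ge0}$ and $b=(b_t)_{t\ge0}$. We write $X\sim_aY$ if $a[X]=a[Y]$, and $X\sim_bY$ if $b[X]=b[Y]$.
\end{Definition}

Using tuples as colors is equivalent to using one injective hash for all complexes. We say that one quantity \emph{determines} another if equality of the first implies equality of the second, across all complexes under comparison. Thus $a_t$ determines $b_t$, and $X\sim_aY$ implies $X\sim_bY$. Refinement stabilizes on any finite family of complexes. Hence $b$ determines $b'$ and $b''$, and $a(\sigma)$ determines $a[N^s(\sigma)]$.

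We will use the following known observation~\cite{vialle,wang,baris}.

\begin{Lemma}\label{lem:equitable}
If $c(\sigma)$ determines $\ell(\sigma)$, $c[\B(\sigma)]$, and $c[\Co(\sigma)]$, then $c$ determines $a$.
\end{Lemma}

\begin{proof}
For each $\delta\in N^s(\sigma)$, the color $c(\delta)$ determines $c[N^{-s}(\delta)]$. Deleting one copy of $c(\sigma)$ from each of these multisets yields $A_c^s(\sigma)$. Thus $c$ determines its own full update, and by induction it determines every $a_t$.
\end{proof}

\section{Methods}

In this section, we first show how private cells transmit the information that their neighbors miss. We then define blind walks and prove the exact criterion. Finally, we treat the standard domains and examine the remaining assumptions.

\subsection{Decoding through Private Cells}

\begin{Lemma}\label{lem:decode}
Let $c$ determine $\ell$, and fix $s\in\{+,-\}$.
\begin{enumerate}
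\item[(i)] $c'(\sigma)$ determines the multiset of $c$-colors of the shared cells in $N^s(\sigma)$, and the number of private cells in $N^s(\sigma)$.
\item[(ii)] If $\rho\in N^s(\delta)$ is private and $|N^s(\delta)|\ge2$, then $c'(\rho)$ determines $(c(\delta),c[N^s(\delta)])$.
\item[(iii)] $c''(\sigma)$ determines
\[
\ms{(c'(\delta),c[N^{-s}(\delta)]):\delta\in N^s(\sigma)\text{ shared}}.
\]
\item[(iv)] $c'[X]$ determines
\[
\ms{(c(\delta),c[N^s(\delta)]):\delta\in X,\ (\delta,s)\text{ not isolated}}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) A cell $\delta\in N^s(\sigma)$ contributes $|N^{-s}(\delta)|-1$ pairs to $A^s_c(\sigma)$, all with second entry $c(\delta)$. This number is determined by $c(\delta)$, and it is positive exactly when $\delta$ is shared. Dividing by it counts the shared cells of each color. Subtracting their total from $|N^s(\sigma)|$ counts the private cells.

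(ii) The multiset $A_c^{-s}(\rho)$ is nonempty, and all its second entries equal $c(\delta)$. Its first entries, together with $c(\rho)$, form $c[N^s(\delta)]$.

(iii) By (i) applied to $c'$, the color $c''(\sigma)$ determines the multiset of colors $c'(\delta)$ of the shared cells $\delta\in N^s(\sigma)$. If $N^s(\sigma)$ consists of one shared cell $\delta$, then $\sigma$ is private in $N^{-s}(\delta)$, and (ii) finishes the proof. We may therefore assume $|N^s(\sigma)|\ge2$.

Let $k(\delta)$ be the number of private cells in $N^{-s}(\delta)$, which $c'(\delta)$ determines. If $k(\delta)=0$, then $c'(\delta)$ determines $c[N^{-s}(\delta)]$ by (i). For the other cells $\delta$, select the pairs $(c'(\rho),c'(\delta))$ in $A^s_{c'}(\sigma)$ with $|N^s(\rho)|=1$. Since $\sigma$ is not private, each $\delta$ contributes exactly $k(\delta)$ such pairs. By (ii), each of them determines $(c'(\delta),c[N^{-s}(\delta)])$. Dividing the multiplicity of every resulting value by its $k(\delta)$ gives the claim.

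(iv) Cells $\delta$ with no private cell in $N^s(\delta)$ are handled by (i). Every other relevant $\delta$ has $|N^s(\delta)|\ge2$. The private cells belonging to these $\delta$ are exactly the cells $\rho$ with $|N^{-s}(\rho)|=1$ and $A_c^{-s}(\rho)\neq\emptyset$, so they can be recognized in $c'[X]$. Apply (ii) to each of them. Then divide by the number of private cells in $N^s(\delta)$, which can be read from $c[N^s(\delta)]$.
\end{proof}

\subsection{Ports, Bundles, and Blind Walks}

Lemma~\ref{lem:decode} recovers the two sides of a cell separately. It does not say which boundary goes with which co-boundary, or which cells are joined by isolated incidences. The next definitions record this freedom.

\begin{Definition}[\textbf{Port Graph}]
The vertices of the \emph{port graph} $P(X)$ are the ports of $X$. It has an edge between $(\sigma,-)$ and $(\sigma,+)$ for every cell $\sigma$, and an edge between $(\eta,+)$ and $(\sigma,-)$ for every incidence $\eta\prec\sigma$. The \emph{type} of a port is
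\[
\theta(\sigma,s)=
\begin{cases}
(s,b(\sigma),\ast)&\text{if $(\sigma,s)$ is isolated},\\
(s,b(\sigma),b[N^s(\sigma)])&\text{otherwise}.
\end{cases}
\]
\end{Definition}

\begin{Definition}[\textbf{Blind Walk}]
A \emph{bundle} is a set of edges of $P(X)$ of one of two kinds:
\begin{enumerate}
\item the edges $\{(\sigma,-),(\sigma,+)\}$ of all cells $\sigma$ of one $b$-color;
\item the edges of all isolated incidences between two given consecutive ranks.
\end{enumerate}
A bundle is a matching between its $+$ ports and its $-$ ports, which we call its two \emph{shores}. A directed edge $u\to v$ is \emph{blind} if $uv$ lies in a bundle whose shore through $v$ contains at least two types. A \emph{blind walk} is a walk $u_0,\dots,u_L$ in $P(X)$ with $L\ge1$ that is non-backtracking ($u_{i+1}\neq u_{i-1}$), and in which both $u_1\to u_0$ and $u_{L-1}\to u_L$ are blind.
\end{Definition}

The type of a port determines the shores on which it lies. The types of the two ends of an edge determine the bundle containing it, if there is one. Under coverage there are no blind edges: no port is isolated, and $(s,b(\sigma))$ determines $\theta(\sigma,s)$ by Lemma~\ref{lem:decode}(i).

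A \emph{typed tree} is a finite tree with a type assigned to each vertex. Let $\hom(T,X)$ count the type-preserving homomorphisms from $T$ to $P(X)$. Let $\imm(T,X)$ count the \emph{immersions}, that is, those homomorphisms that are injective on the neighborhood of every vertex. Immersions of paths are non-backtracking walks.

\begin{Lemma}\label{lem:trees}
$X\sim_aY$ if and only if $\imm(T,X)=\imm(T,Y)$ for every typed tree $T$.
\end{Lemma}

\begin{proof}
A homomorphism fails to be an immersion exactly when it identifies two vertices with a common neighbor. Identifying any nonempty collection of such pairs, and merging parallel edges, gives a smaller tree. By inclusion--exclusion, $\hom(T,\cdot)-\imm(T,\cdot)$ is therefore a fixed linear combination of homomorphism counts of smaller typed trees. By induction on $|T|$, it suffices to prove the lemma with $\hom$ in place of $\imm$.

For a rooted typed tree $T$ and a port $u$ of $X\sqcup Y$, let $h_T(u)$ count the homomorphisms that send the root to $u$. The port coloring $(\sigma,s)\mapsto(a(\sigma),s)$ determines the type of a port and the multiset of colors of its neighbors. By induction on $T$, it determines $h_T$. Summing over ports proves the forward implication.

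Conversely, suppose that all homomorphism counts agree. The real span of the functions $h_T$ contains the indicator of each type. It is closed under pointwise products, by gluing roots. It is closed under the adjacency operator, by attaching a new root and summing over its type. Hence it is the space of functions constant on the classes of a port coloring $e$, where $e(u)$ determines $\theta(u)$ and the multiset of $e$-colors of the neighbors of $u$. Every function in the span has the same sum over $P(X)$ and $P(Y)$, so each $e$-color occurs equally often in both.

The colors $e(\sigma,-)$ and $e(\sigma,+)$ determine each other, because each of these ports is the only neighbor of the other with the same rank. Thus $c(\sigma)=e(\sigma,-)$ satisfies Lemma~\ref{lem:equitable}. Since $c[X]=c[Y]$, we obtain $X\sim_aY$.
\end{proof}

\begin{Lemma}\label{lem:count}
Suppose $X\sim_bY$. Then every type occurs equally often in $P(X)$ and $P(Y)$. Call an ordered pair $(\alpha,\beta)$ of occurring types \emph{blind} if $\alpha$ and $\beta$ lie on opposite shores of a bundle and the shore of $\beta$ contains at least two types. If a typed tree $T$ has a root for which no (parent, child) pair of types is blind, then $\imm(T,X)=\imm(T,Y)$.
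\end{Lemma}

\begin{proof}
Apply Lemma~\ref{lem:decode} with $c=b$. Part (i) counts the isolated ports of each type, and part (iv) counts the others. In particular, $X$ and $Y$ have the same blind pairs.

Let $(\alpha,\beta)$ be a pair of occurring types that is not blind. We claim that all ports of type $\alpha$ in $X\sqcup Y$ have the same number $d(\alpha,\beta)$ of neighbors of type $\beta$. If $\alpha$ and $\beta$ lie on opposite shores of a bundle, this number is $1$. Otherwise, every edge between these types comes from an incidence that is not isolated. So the number is $0$ if $\alpha$ is the type of an isolated port. For any other port $(\sigma,s)$ of type $\alpha$, consider the ports $(\delta,-s)$ with $\delta\in N^s(\sigma)$. For shared $\delta$, the multiset of their types is determined by $b(\sigma)$, by Lemma~\ref{lem:decode}(iii). For private $\delta$, the type is $(-s,b(\delta),\ms{b(\sigma)})$, and the colors $b(\delta)$ are listed in $\alpha$. This proves the claim.

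If $T$ uses a type that does not occur, both counts are zero. Otherwise, build an immersion from the root outward. The root has equally many possible images in $X$ and $Y$. At a vertex of type $\alpha$, the children of type $\beta$ must be placed injectively among $d(\alpha,\beta)$ ports, or among $d(\alpha,\beta)-1$ ports if the parent of that vertex has type $\beta$. These numbers depend neither on the earlier choices nor on the complex.
\end{proof}

Let $uv$ and $u'v'$ be distinct edges of one bundle, with $u$ and $u'$ on the same shore. A \emph{switch} replaces them by $uv'$ and $u'v$. The result is the port graph of a new complex with the inherited ranks and labels. A switch of the first kind exchanges the co-boundaries of two cells with the same $b$-color. A switch of the second kind exchanges the partners in two isolated incidences.

\begin{Lemma}\label{lem:switch}
A switch preserves the type of every port. In particular, it preserves the histogram $b[X]$.
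\end{Lemma}

\begin{proof}
Give every port the old $b$-color of its cell. The two ports of each new cell carry the same color, so this defines a coloring $c$ of the new complex. The multiset $A^s_c$ at a port depends only on the colors of ports and on the edges of non-isolated incidences, and the switch changes neither. Hence a new cell has the same label and the same two adjacency multisets as an old cell of its color. By induction on $t$, it also has the same color $b_t$. Therefore $c$ is the stable reduced coloring of the new complex. Isolated ports remain isolated, and all other ports keep their incidences, so the types are unchanged.
\end{proof}

\subsection{The Exact Sufficiency Theorem}

\begin{Theorem}\label{thm:exact}
For every complex $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $m\ge1$ and every complex $Y$, if $Y\sim_b mX$, then $Y\sim_a mX$.
\item[(b)] $X$ has no blind walk.
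\end{enumerate}
\end{Theorem}

Statement (a) says that any complex with the same reduced color frequencies as $X$ also has the same full color frequencies. Taking $m=1$, a complex without a blind walk is separated from exactly the same complexes by the two tests.

\begin{proof}
A blind walk of length $1$ exists exactly when some bundle has at least two types on each shore. If a shortest blind walk $u_0,\dots,u_L$ has $L\ge2$, then
\begin{itemize}
\item[($\ast$)] no edge is blind in both directions, and the edges $u_iu_{i+1}$ with $1\le i\le L-2$ are blind in neither direction.
\end{itemize}
Indeed, a blind direction of $u_iu_{i+1}$ would make $u_0,\dots,u_{i+1}$ or $u_i,\dots,u_L$ a shorter blind walk.

\smallskip
\emph{(b) implies (a).} The complex $mX$ has no blind walk either, so we may take $m=1$. Let $Y\sim_bX$.

We first show that $Y$ has no blind walk. Suppose that $u_0,\dots,u_L$ is a shortest one. Corresponding shores in $X$ and $Y$ contain the same types, so $L\ge2$. By ($\ast$), no forward edge of $u_0,\dots,u_{L-1}$ is blind. Lemma~\ref{lem:count} gives a non-backtracking walk $w_0,\dots,w_{L-1}$ in $P(X)$ with the same types. Let $F$ be the bundle of $u_{L-1}u_L$, and let $w_L$ be the partner of $w_{L-1}$ in the corresponding bundle of $X$. Since $F$ is a matching, it does not contain $u_{L-2}u_{L-1}$. Hence $w_{L-2}w_{L-1}$ is not in the corresponding bundle, and $w_L\ne w_{L-2}$. So $w_0,\dots,w_L$ is a blind walk of $X$, a contradiction.

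Now let $T$ be any typed tree. For every directed edge $p\to q$ of $T$ whose pair of types is blind, let $T_{pq}$ be the component of $T-pq$ containing $q$. If some vertex lies in all these subtrees, take it as the root. Then Lemma~\ref{lem:count} gives $\imm(T,X)=\imm(T,Y)$. Otherwise, by the Helly property of subtrees, two of them, $T_{pq}$ and $T_{p'q'}$, are disjoint. The path from $q$ to $q'$ starts with $q,p$ and ends with $p',q'$. Any immersion would map it to a blind walk, so both counts are zero. By Lemma~\ref{lem:trees}, $X\sim_aY$.

\smallskip
\emph{(a) implies (b).} Suppose that $X$ has a blind walk, and let $L$ be the least length of one. Every finite graph has finite covers of arbitrarily large girth, by residual finiteness of free groups. Take an $n$-sheeted cover of the Hasse graph with girth greater than $\max\{L,12\}$, and pull back ranks and labels to obtain a complex $\widetilde X$. The covering map is bijective on every boundary and co-boundary, so it preserves $a$, $b$, and types. Thus $\widetilde X\sim_a nX$, and a shortest blind walk of $X$ lifts to a shortest blind walk $u_0,\dots,u_L$ of $\widetilde X$. The girth of $P(\widetilde X)$ is at least that of the Hasse graph, so this walk is a path. Put $\pi_i=\theta(u_i)$.

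By Lemmas~\ref{lem:trees} and~\ref{lem:switch}, it suffices to change some immersion count of $3\widetilde X$ by switches. This contradicts (a) with $m=3n$.

If $L=1$, some bundle has two types on each shore. It then has two edges whose types differ at both ends. Otherwise the pairs of end types would form a bipartite graph without two disjoint edges, which is a star, and one shore would have a single type. Switch two such edges, taken in different copies of $\widetilde X$. The number of edges with the end types of the first one drops by one.

Let $L\ge2$, and let $F$ and $F'$ be the bundles of $u_1u_0$ and $u_{L-1}u_L$. Place the path in the first copy of $\widetilde X$. Since its end edges are blind, the following two switches are available.
\begin{enumerate}
\item Switch $u_1u_0$ with an edge $uv$ of $F$ in the second copy, where $v$ is on the shore of $u_0$ and $\theta(v)\ne\pi_0$.
\item Switch $u_{L-1}u_L$ with an edge $wz$ of $F'$ in the third copy, where $z$ is on the shore of $u_L$ and $\theta(z)\ne\pi_L$.
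\end{enumerate}
The four edges are distinct. For $i,j\in\{0,1\}$, let $Y_{ij}$ result from performing the first switch if $i=1$ and the second if $j=1$. Let $\Phi_{ij}$ count the non-backtracking walks of $P(Y_{ij})$ with types $\pi_0,\dots,\pi_L$.

Let $W(p,q)$ count the non-backtracking walks from $p$ to $q$ with types $\pi_1,\dots,\pi_{L-1}$. By ($\ast$), these walks use no edge of $F\cup F'$. So $W$ is the same in all four complexes, and it vanishes on ports from different copies. For $p$ of type $\pi_1$, let $f(p)$ indicate that its $F$-partner has type $\pi_0$. For $q$ of type $\pi_{L-1}$, let $g(q)$ indicate that its $F'$-partner has type $\pi_L$. Adding these partners to a walk counted by $W$ creates no backtracking; for $L=2$ this holds because then $F\ne F'$. Therefore
\[
\Phi_{ij}=\sum_{p,q}W(p,q)f(p)g(q).
\]
In $Y_{ij}$ we can write $f=f_0+if_1+jf_2$ and $g=g_0+ig_1+jg_2$. Here $f_1,g_1$ are supported on $\{u_1,u\}$, and $f_2,g_2$ are supported on $\{u_{L-1},w\}$. Moreover, $f_1(u_1)=g_2(u_{L-1})=-1$. Since $u$ and $w$ lie in the second and third copies,
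\begin{multline*}
\Phi_{11}-\Phi_{10}-\Phi_{01}+\Phi_{00}=W(u_1,u_{L-1})\\
+W(u_{L-1},u_1)\,f_2(u_{L-1})\,g_1(u_1),
\end{multline*}
where the last term is absent if $F\ne F'$. If $F=F'$, then ($\ast$) places $u_1$ and $u_{L-1}$ on the same shore, and that shore has a single type. If also $\pi_0=\pi_L$, then $f_2(u_{L-1})=g_1(u_1)=-1$. If instead $\pi_0\neq\pi_L$, then $f_0(u_{L-1})=g_0(u_1)=0$, so both increments are nonnegative. In all cases the right side is at least $W(u_1,u_{L-1})\ge1$. Hence some $\Phi_{ij}$ differs from $\Phi_{00}$, as required.
\end{proof}

\textbf{Remark.}
The obstruction persists if complexes must be set systems in which $\prec$ is inclusion between consecutive ranks. Let $X$ be such a system whose $0$-cells are the singletons, and let $Y$ be the complex constructed above. A cycle through a switched edge contains a path between the ends of a deleted edge inside the second or third copy. So $P(Y)$ has girth greater than $12$, and the Hasse graph of $Y$ has girth greater than $6$. Represent each $1$-cell by its boundary. Represent each cell of rank at least $2$ by two new points together with the union of its boundary cells. The girth bound excludes unwanted inclusions of $1$-cells in $1$- or $2$-cells, and the new points exclude unwanted inclusions of higher cells. This realizes $Y$ with some extra $0$-cells that have no incidences. Adding equally many such cells to $3nX$ gives two set systems separated by the full test only.

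\begin{Example}
Let $Z_{i,j}$ have two disjoint $1$-cells of sizes $i$ and $j$, two $2$-cells obtained by adding a new vertex to each, and one $3$-cell containing all vertices. Use no features. As incidence structures, $Z_{2,3}\sqcup Z_{2,3}$ and $Z_{2,2}\sqcup Z_{3,3}$ differ by one switch of isolated incidences, so the reduced test does not separate them. After two full rounds, the $3$-cell of $Z_{i,j}$ has a color that determines $\{i,j\}$.
\end{Example}

\subsection{Sufficiency on the Four Standard Structures}

We now give a structural condition under which the number of rounds can also be controlled. Call $\sigma$ \emph{maximal} if $\Co(\sigma)=\emptyset$.

\begin{Definition}[\textbf{Weak Coverage}]
A complex is \emph{weakly covered} if no cell has exactly one boundary cell, and only maximal cells have private boundary cells.
\end{Definition}

\begin{Lemma}
Graphs, hypergraphs without singleton hyperedges, simplicial complexes, regular cell complexes, and complexes satisfying coverage are all weakly covered.
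\end{Lemma}

\begin{proof}
A cell with exactly one boundary cell $\eta$ is private in $\Co(\eta)$, so coverage implies weak coverage. In a graph or hypergraph, every cell with nonempty boundary is maximal. In a regular cell complex, every cell of positive dimension has at least two boundary cells. Moreover, if $\eta\prec\sigma\prec\gamma$, then exactly two cells lie strictly between $\eta$ and $\gamma$~\cite{bjorner}. Hence $\eta$ is shared in $\B(\sigma)$. Simplicial complexes are regular cell complexes.
\end{proof}

\begin{Theorem}\label{thm:upper}
Let $X$ be weakly covered, let $Y$ be any complex, and let $t\ge1$. If $a_t[X]\ne a_t[Y]$, then
\[
b_r[X]\ne b_r[Y]\qquad\text{for } r=\max\{2,\,2t-1\}.
\]
Moreover, $b_{2t-1}$ determines $a_t$ on the non-maximal cells of weakly covered complexes.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:decode}(i), the histogram of $b_1$ determines whether a complex is weakly covered. We may therefore assume that both complexes are. Then no port is isolated, all co-boundary cells are shared, and all boundary cells of non-maximal cells are shared. Note also that a cell lying in a boundary is never maximal.

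Put $D_t(\eta)=(a_t(\eta),a_t[\Co(\eta)])$. We use three facts.
\begin{enumerate}
\item[(F1)] $a_t(\sigma)$ and $D_t[\B(\sigma)]$ determine $a_t[\B(\sigma)]$ and $A^-_{a_t}(\sigma)$.
\item[(F2)] For maximal $\sigma$, $\ell(\sigma)$ and $D_t[\B(\sigma)]$ determine $a_{t+1}(\sigma)$.
\item[(F3)] For maximal $\sigma$ and $t\ge1$, $\ell(\sigma)$ and $a_t[\B(\sigma)]$ determine $a_t(\sigma)$.
\end{enumerate}
For (F1), delete one copy of $a_t(\sigma)$ from each multiset $a_t[\Co(\eta)]$ with $\eta\in\B(\sigma)$. For (F2), apply (F1) in rounds $0,\dots,t$; the two upper multisets of $\sigma$ are empty, and $D_t$ determines $D_j$ for $j\le t$. Finally, (F3) follows from (F2) because $a_t$ determines $D_{t-1}$.

We prove the following for all $t\ge1$, on non-maximal cells:
\begin{align*}
(P_t)&\quad b_{2t-1}\text{ determines }a_t,\\
(Q_t)&\quad b_{2t}\text{ determines }D_t.
\end{align*}
By Lemma~\ref{lem:decode}(iii), $b_{j+2}(\sigma)$ determines
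\[
M_j(\sigma)=\ms{(b_{j+1}(\gamma),b_j[\B(\gamma)]):\gamma\in\Co(\sigma)}.
\]

Statement $(P_1)$ follows from Lemma~\ref{lem:decode}(i). By the same part, $b_1(\gamma)$ determines $\ell[\Co(\gamma)]$ for every cell $\gamma$. So each pair in $M_0(\sigma)$ determines $a_1(\gamma)$, which gives $(Q_1)$.

Assume $(P_t)$ and $(Q_t)$, and let $\sigma$ be non-maximal. The color $b_{2t+1}(\sigma)$ determines $a_t(\sigma)$ and $b_{2t}[\B(\sigma)]$. By $(Q_t)$ and (F1), it determines $a_t[\B(\sigma)]$ and $A^-_{a_t}(\sigma)$. It also determines $M_{2t-1}(\sigma)$. Each pair in this multiset determines $a_t[\B(\gamma)]$ by $(P_t)$. It determines $a_t(\gamma)$ as well, by $(P_t)$ if $\gamma$ is non-maximal and by (F3) otherwise. These data yield $a_t[\Co(\sigma)]$ and $A^+_{a_t}(\sigma)$, which proves $(P_{t+1})$.

Next, $b_{2t+2}(\sigma)$ determines $M_{2t}(\sigma)$. Each pair in it determines $a_{t+1}(\gamma)$, by $(P_{t+1})$ if $\gamma$ is non-maximal and by $(Q_t)$ and (F2) otherwise. Together with $(P_{t+1})$, this proves $(Q_{t+1})$.

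It remains to compare histograms. By $(P_t)$, $b_r[X]$ determines the $a_t$-colors of the non-maximal cells. By Lemma~\ref{lem:decode}(iv), it also determines the multiset of pairs $(\ell(\sigma),b_{r-1}[\B(\sigma)])$ over the maximal cells. On non-maximal cells, $b_{r-1}$ determines $D_{t-1}$: use $(Q_{t-1})$ for $t\ge2$, and Lemma~\ref{lem:decode}(i) for $t=1$. Now (F2) gives the $a_t$-colors of the maximal cells. Hence $b_r[X]$ determines $a_t[X]$.
\end{proof}

The theorem covers the clique and cyclic liftings of every graph. In particular, it extends the sufficiency guarantee behind CCIN to molecular graphs with terminal atoms and unfused rings.

\subsection{Initialization and Minimal Neighborhood Sets}\label{sec:minimal}

\begin{Corollary}
Suppose that labels are required to record only ranks and boundary sizes. If $t$ full rounds separate two weakly covered complexes, then so do $\max\{3,2t\}$ reduced rounds. On simplicial complexes, labels need only record ranks.
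\end{Corollary}

\begin{proof}
Each $\gamma\in\Co(\sigma)$ contributes $|\B(\gamma)|-1\ge1$ pairs to $A^+_\ell(\sigma)$, and $\ell(\gamma)$ determines this number. So one reduced round determines $|\Co(\sigma)|$. Refining the initial coloring can only refine the later colorings of either test. Theorem~\ref{thm:upper} therefore applies with one additional round. In a simplicial complex, the rank determines the boundary size.
\end{proof}

\begin{Example}
Boundary sizes cannot be omitted in general, even under coverage. Let $H_1$ have vertices $1,\dots,6$ and hyperedges $12$, $13$, $23$, $156$, $246$, $345$. Let $H_2$ have vertices $0,\dots,4$ and hyperedges $01$, $02$, $03$, $04$, $1234$. Both satisfy coverage. In both, every vertex has four pairs in $A^+$ and every hyperedge has four pairs in $A^-$. So the reduced test never refines the coloring by rank. Started from that coloring, it does not separate $5H_1$ from $6H_2$, each of which has $30$ vertices and $30$ hyperedges. One full round separates them by their hyperedge sizes.
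\end{Example}

\begin{Corollary}
Let $M\subseteq\{\B,\Co,\Nd,\Nup\}$. The test that uses only the neighborhoods in $M$ separates the same pairs of labeled regular cell complexes as the full test if and only if $M$ contains
\[
\{\B,\Co\},\qquad\{\B,\Nup\},\qquad\text{or}\qquad\{\Nd,\Nup\}.
\]
The same holds for labeled simplicial complexes and for labeled weakly covered complexes.
\end{Corollary}

\begin{proof}
The first two pairs are the known reductions~\cite{cwn,vialle}. On weakly covered complexes, their sufficiency follows from Lemma~\ref{lem:equitable} and the division in Lemma~\ref{lem:decode}(i). The third pair is sufficient by Theorem~\ref{thm:upper}. Any other $M$ lies in one of the following three sets, and for each we give a simplicial counterexample.

For $\{\Co,\Nd\}$, take two disjoint edges whose endpoints are labeled $00$ and $11$ in one complex, and $01$ and $01$ in the other. The edges receive no messages, so the initial coloring is stable. The full test reads the endpoint labels of each edge.

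For $\{\B,\Nd\}$, take the graph $K_4$. Label the three edges at one vertex by $1$ and the others by $0$, and compare with the complementary labeling. Vertices receive no messages, and every edge has two lower neighbors of each label. So the initial coloring is stable. The full test detects the vertex whose three edges are all labeled $1$.

For $\{\Co,\Nup\}$, take the graph $K_{2,2,2}$ with labels $0$ and $1$ in each part. Fill the four triangles of even label sum in one complex, and the four of odd sum in the other. Each edge lies in exactly one triangle. Hence all triangles keep a common color, as do all edges, and the vertex colors evolve identically in the two complexes. The full test detects the triangle whose vertices are all labeled $0$.
\end{proof}

\section{Complexity Analysis}

We first consider the cost of checking Theorem~\ref{thm:exact}(b). The reduced partition of $X$ stabilizes within $|X|$ rounds, after which types and blind edges are found by sorting. Form a directed graph whose nodes are the directed edges of $P(X)$ and whose arcs are the non-backtracking continuations. A blind walk exists exactly when some blind edge is reachable, in zero or more steps, from the reverse of a blind edge. One search decides this in time $O\big(|X|+\sum_\sigma(|\B(\sigma)|^2+|\Co(\sigma)|^2)\big)$, which is the order of the cost of one reduced round.

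We next show that the depth in Theorem~\ref{thm:upper} cannot be lowered by even one round.

\begin{Theorem}\label{thm:lower}
For every $t\ge2$, there are two labelings $K_0,K_1$ of a connected two-dimensional simplicial complex with $O(t)$ cells such that
\[
a_t[K_0]\ne a_t[K_1]\quad\text{and}\quad b_{2t-2}[K_0]=b_{2t-2}[K_1].
\]
\end{Theorem}

\begin{proof}
\emph{Construction.} Put $n=2t-1$. Take two \emph{apexes} $o_z$ with $z\in\mathbb F_2$, and vertices $v_{i,x}$ with $0\le i\le n$ and $x=(x_1,x_2)\in\mathbb F_2^2$. For $1\le i\le n$, \emph{layer} $i$ consists of the triangles
\[
\{o_{x_1+y_1},\,v_{i-1,x},\,v_{i,y}\},\qquad x,y\in\mathbb F_2^2.
\]
The complex consists of these triangles and their faces. An edge $\{o_z,v_{i,x}\}$ is a \emph{spoke} of \emph{level} $i$, \emph{depth} $\min\{i,n-i\}$, and \emph{bit} $z+x_2$. The other edges are \emph{rims}. A triangle of layer $i$ has one private rim, a left spoke of level $i-1$ with some bit $p$, and a right spoke of level $i$ with some bit $q$. We assign the pair $(p,q)$ to the triangle and to its rim. The definition gives two balance properties.
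\begin{enumerate}
\item[(S1)] In each adjacent layer, a spoke lies in two triangles, and their other spokes have bits $0$ and $1$.
\item[(S2)] The vertex $v_{i,x}$ lies in one spoke of each bit. In each adjacent layer, it lies in one rim for each pair $(p,q)$. An apex lies in two spokes of each bit at each level.
\end{enumerate}
Label every cell by its kind (apex, other vertex, spoke, rim, or triangle) and by its level or layer. These data determine its rank and degrees. Spokes of depth $0$ also carry their bit. In $K_\varepsilon$, a rim also carries a \emph{mark}, which is $p+q+\varepsilon$ in layer $t$ and $p+q$ in every other layer.

\emph{The full test.} After one round, every triangle knows the mark of its rim, and a triangle of layer $1$ knows its left bit. Suppose that $j<t$ and that the triangles of layer $j$ know their left bits after round $j$. Using the mark, they know their right bits. A triangle of layer $j+1$ shares its left spoke with all its lower neighbors in layer $j$, so it learns its left bit in round $j+1$. The same argument runs from layer $n$ in the opposite direction. After round $t$, the color of a triangle of layer $t$ determines $p$, $q$, and $p+q+\varepsilon$, and hence $\varepsilon$.

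\emph{The reduced test.} Consider a spoke of depth $d$. At time $r$, declare its bit \emph{revealed} to the spoke itself if $r\ge2d$. Declare it revealed to the triangles containing the spoke, and to their rims, if $r\ge2d+1$. Let $e_r(\sigma)$ consist of the label of $\sigma$ and the bits revealed to it, each tagged with its level. Then $e_0$ is equivalent to $\ell$. Both spokes of a triangle in layer $t$ have depth $t-1$. So no bit is revealed to the triangles or rims of that layer at any time $r\le2t-2$.

We claim that for $r\le2t-3$, the color $e_{r+1}(\sigma)$ determines $A^\pm_{e_r}(\sigma)$ on $K_0\sqcup K_1$. We check each nonempty multiset.

\emph{Upper multisets of vertices and lower multisets of edges.} By (S2), the label of a vertex determines the $e_r$-colors of its edges, paired with the labels of their other endpoints. This includes layer $t$, where two of its four rims have each mark, for either $\varepsilon$. So $A^+_{e_r}$ is determined at vertices. For an edge, the label determines the labels of its endpoints. We obtain $A^-_{e_r}$ by deleting the edge's own color once from the multiset of edge colors at each endpoint.

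\emph{Upper multisets of rims.} Apart from the layer, the multiset involves only those bits of the two spokes that are revealed to the spokes at time $r$. These bits are revealed to the rim at time $r+1$.

\emph{Lower multisets of triangles.} The rim contributes nothing. For each spoke $u$ of the triangle, the triangle's $e_{r+1}$-color determines $e_r(u)$. By (S1), $e_r(u)$ determines $e_r[\Co(u)]$. Deleting the triangle's own color gives the contribution of $u$.

\emph{Upper multisets of spokes.} Let $u$ have depth $d$, and fix an adjacent layer. Let $\tau_0,\tau_1$ be its two triangles through $u$, with rims $w_0,w_1$ and other spokes $u_0,u_1$, where $u_k$ has bit $k$. Let $d'\ge d-1$ be the depth of $u_0$ and $u_1$. The layer contributes the four pairs
\[
(e_r(u_k),e_r(\tau_k)),\quad(e_r(w_k),e_r(\tau_k)),\qquad k\in\mathbb F_2.
\]
Suppose first that $r\le2d'$. Then $\tau_0,\tau_1,w_0,w_1$ all have the same revealed bits, which $e_r(u)$ determines, and the two rims have marks $0$ and $1$ in some order. So $e_r(u)$ determines the four pairs as a multiset. Suppose next that $r\ge2d'+1$. Then the layer is not layer $t$, and $r+1\ge2d$. So $e_{r+1}(u)$ contains the bit of $u$, which determines all four pairs.

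This proves the claim. By induction, $e_r$ determines $b_r$ for $r\le2t-2$. The colorings $e_{2t-2}$ of $K_0$ and $K_1$ differ only on the sixteen rims of layer $t$. These have no revealed bits, and eight of them have each mark in both complexes. Hence the histograms of $e_{2t-2}$ agree, and so do those of $b_{2t-2}$.
\end{proof}

\section{Conclusion}

In this paper, we replaced the coverage hypothesis in the CCWL sufficiency theorem by an exact one. Up to disjoint multiples, lower and upper adjacency retain the power of all four neighborhoods precisely when there is no blind walk. On regular cell complexes and on hypergraphs without singleton hyperedges, the reduction is always valid, and $2t-1$ reduced rounds match $t\ge2$ full rounds. This depth is optimal on labeled simplicial complexes. Two questions remain open: the criterion for a single complex when multiples are not allowed, and the optimal depth for simplicial complexes without features.

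\end{document}
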